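\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Exactly Optimal Scans for Filtering Gauss--Markov Data: the Line at Moderate Correlation or High SNR, and the Weakly Coupled Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A filter visits the sites of a noisy data array in an order of its choice and estimates each clean value when it arrives there. We determine the best order, and the least mean square error per site for large arrays, for nearest-neighbor Gauss--Markov data in white Gaussian noise in three regimes. On the line, the bit-reversal order is optimal at every signal-to-noise ratio (SNR) if the correlation coefficient satisfies $|\rho|\le1/2$. It is also optimal for every $\rho$ if the innovation variance is at least ten times the noise variance. In the plane, the order of Bayer's dither matrix is optimal at every SNR if the coupling is the same along both axes and is below an absolute constant. In these regimes, with nonzero coupling, we also characterize all asymptotically optimal scans, including data-dependent ones.

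Some restriction is necessary: bit reversal is not optimal for $\rho=4/5$ at low SNR. For every $\rho$, we express the leading low-SNR benefit of scanning on the line through a problem of least mean square discrepancy.
\end{abstract}

\section{Introduction}
Suppose that a noisy image is to be restored one pixel at a time. At each step we choose a new pixel, read its noisy value, and commit to an estimate of the clean value. Pixels read early are estimated with little context, but they supply context for the others. The problem is to find the order with the least total error.

The choice of an order arises in progressive image processing, in the approximation of Gaussian likelihoods \cite{Guinness}, and in autoregressive image generation \cite{Eigen}. Orders that spread their first sites evenly and then refine are common in these areas. Two classical examples are the bit-reversal order of van der Corput \cite{vdC} and the order of Bayer's dither matrix \cite{Bayer}.

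The information-theoretic study of scanning goes back to Lempel and Ziv \cite{LZ}. Merhav and Weissman \cite{MW} proved that the raster scan is optimal for \emph{predicting} a stationary Gaussian field, and universal schemes were developed in \cite{PartI}. Cohen, Weissman and Merhav \cite{PartII} formulated the \emph{filtering} problem. They bounded the optimal loss from below, and used Duncan's theorem \cite{Duncan} to bound the difference between any two scans. They left open the identification of an optimal scanner-filter pair, even for a Gaussian field in Gaussian noise, and asked whether the raster scan is one.

We solve this problem for the Gauss--Markov model in the three regimes listed in the abstract. The optimal scan visits the sites of one parity before those of the other, and applies the same rule inside each half, indefinitely. Locally, and up to the choice of which half goes first, no other scan is optimal. We know of no earlier exact solution for these models.

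Two exact results are related. Dance and Silander \cite{DS} find the best \emph{subset} of times at which to observe a Gauss--Markov process in its natural order, also working with compositions of M\"obius maps. In the noise-free limit, our problem on the line becomes an optimization over binary trees of the kind treated by Glassey and Karp \cite{GK}. With noise, an observation no longer separates the sites on its two sides, and the loss at each site depends on the whole order.

Section \ref{sec:form} sets up the model. Section \ref{sec:main} states the main theorem, and Section \ref{sec:split} reduces it to a single splitting step. Section \ref{sec:line} proves that step on the line, by showing that either deleting or duplicating a misplaced site is profitable. Section \ref{sec:plane} proves it in the plane, with methods from statistical mechanics: the Peierls argument \cite{Peierls}, plaquette decompositions \cite{HS} and reflection positivity \cite{FILS}. Section \ref{sec:low} treats low SNR, and Section \ref{sec:conc} lists what remains open.

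\section{Problem Formulation}\label{sec:form}
Let $d\in\{1,2\}$, let $V_n=\{0,\dots,n-1\}^d$, and let $T$ be the adjacency operator of $\Z^d$. The clean field $X$ is the zero-mean Gaussian field with covariance operator
\[
\sigma^2(I-\beta T)^{-1},\qquad \sigma^2>0,\quad 0<|\beta|<\frac1{2d}.
\]
For $d=1$ this is the process $X_t=\rho X_{t-1}+W_t$, with $\beta=\rho/(1+\rho^2)$ and $\sigma_W^2=(1+\rho^2)\sigma^2$. We observe $Y=X+N$, where $N$ is independent white Gaussian noise of variance $\sigma_N^2>0$.

\begin{definition}[\cite{PartII}]
A \emph{scan} of $V_n$ visits every site once, choosing each site from the previous observations and possibly independent randomness. Its \emph{loss} is the expected squared error per site when $X_t$ is estimated by its conditional mean given the observations up to and including $Y_t$. We write $\tilde U$ for the limit of the least loss as $n\to\infty$. A sequence of scans is \emph{asymptotically optimal} if its losses tend to $\tilde U$.
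\end{definition}

Put $\Lambda_k=2^k\Z$ for $d=1$. For $d=2$, identify $\Z^2$ with $\Z[i]$ and put $\Lambda_k=(1+i)^k\Z[i]$. Thus $\Lambda_k$ is a scaled, possibly rotated copy of $\Z^d$, and $\Lambda_{k+1}$ consists of its even sites.

\begin{definition}
An order on a subset of $\Z^d$ is \emph{hierarchical} if, in every coset of every $\Lambda_k$, the sites of one coset of $\Lambda_{k+1}$ all precede those of the other. A sequence of scans is \emph{locally hierarchical} if, for each $m$, the expected fraction of translates of $V_m$ in $V_n$ on which the visiting order is hierarchical tends to $1$.
\end{definition}

The bit-reversal and Bayer orders are hierarchical. On small arrays their visiting times are
\[
\begin{pmatrix}0&4&2&6&1&5&3&7\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&8&2&10\\12&4&14&6\\3&11&1&9\\15&7&13&5\end{pmatrix}.
\]
For a finite or infinite binary word $\omega=\omega_0\omega_1\cdots$, define
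\[
E_\omega=\bigcup_{j:\,\omega_j=1}(\Lambda_j\setminus\Lambda_{j+1}).
\]
In a hierarchical order of $\Z^d$, the predecessors of $t$ form a set $t+E_{\omega(t)}$. We call the entries of $\omega(t)$ the \emph{digits} of $t$.

In the proofs we rescale so that $\sigma_N^2=1$, and change signs at the odd sites if needed so that $\beta>0$. The covariance of $X$ given $Y_S$ is then $C_S=\sigma^2(I+\sigma^2\mathbf 1_S-\beta T)^{-1}$. Its Neumann series is
\begin{equation}\label{eq:walk}
C_S(s,t)=\sigma^2\sum_{\text{walks }s\to t}\beta^{\text{length}}\,(1+\sigma^2)^{-\#\text{ visits to }S},
\end{equation}
where endpoints count as visits. For $t\notin S$, define the \emph{gain}
\[
h_t(S)=\frac1{\Var(Y_t|Y_S)}=\frac1{1+C_S(t,t)},
\]
so that $\Var(X_t|Y_S,Y_t)=1-h_t(S)$. By \eqref{eq:walk}, the gain is bounded away from zero, increasing in $S$, and continuous in $S$ in the product topology. For distinct $s,t\notin S$, put
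\begin{equation}\label{eq:w}
w_{st}(S)=\ln\frac{h_t(S\cup\{s\})}{h_t(S)}=-\ln\bigl(1-C_S(s,t)^2h_s(S)h_t(S)\bigr).
\end{equation}
This is symmetric in $s,t$. For each $s-t$ it has a positive lower bound that does not depend on $S$.

Given the history of a data-dependent scan, the posterior law of $X$ is the same as if the visited sites had been fixed in advance, because their selection adds no factor depending on $X$ to the likelihood. Hence the loss of every scan is
\begin{equation}\label{eq:loss}
1-\frac1{|V_n|}\,\E\sum_{t\in V_n}h_t(P_t),\qquad P_t=\{s:s\prec t\},
\end{equation}
where $\prec$ is the realized visiting order.

We need a family of such problems. At the \emph{node} $\omega\in\{0,1\}^k$, the set $E_\omega$ has already been observed, the sites of $\Lambda_k$ are to be ordered, and the gain of $t$ is $h_t(E_\omega\cup P_t)$. A \emph{stationary order} is a random total order of $\Lambda_k$ whose law is invariant under translation by $\Lambda_k$. Its \emph{value} is the expected gain of the origin. The space of total orders is compact and the gain is continuous, so the largest value $\gamma_\omega$ is attained. We call the orders that attain it \emph{maximizers}.

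Given random orders of the sets $V_n\cap\Lambda_k$, place the other sites of $\Lambda_k$ last and move the origin to a uniformly chosen site of $V_n\cap\Lambda_k$. A \emph{local limit} is a weak limit point of the resulting laws. It is a stationary order.

\begin{proposition}\label{prop:stat}
\begin{enumerate}
\item[(a)] $\tilde U=1-\gamma_\emptyset$. A sequence of scans is asymptotically optimal if and only if all its local limits are maximizers.
\item[(b)] At each node, the expected logarithm of the gain is the same for all stationary orders.
\item[(c)] At each node, a maximizer is almost surely \emph{sorted}: if $s\prec t$, the gain of $s$ is at most that of $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Along a subsequence defining a local limit, the expected gain per site converges to the value of that limit. Conversely, every stationary order is the local limit of its own restrictions. With \eqref{eq:loss}, this gives (a). On a finite set, the product of the gains is the reciprocal of the determinant of the conditional covariance matrix of $Y$, whatever the order. This gives (b).

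For (c), restrict a maximizer to $V_n\cap\Lambda_k$. Suppose that $s$ immediately precedes $t$ and that their gains satisfy $h_s>h_t$. Exchanging them replaces these gains by $h_se^{w}$ and $h_te^{-w}$, with $w$ as in \eqref{eq:w}, and changes no other gain. The total increases by at least $h_t(e^w+e^{-w}-2)\ge h_tw^2$. Repeat until the order is sorted.

By maximality, the expected total increase is $o(n^d)$. So, for each $m$, the expected number of exchanges between sites within distance $m$ is $o(n^d)$. The sorted orders therefore still have the maximizer as their local limit. Finally, the event that $s\prec t$ and $s$ has strictly larger gain is open, so it has probability zero in the limit.
\end{proof}

\section{Optimal Scanning and Filtering}\label{sec:main}
\begin{theorem}\label{thm:main}
There is an absolute constant $\beta_0>0$ with the following property. Assume one of
\begin{enumerate}
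\item[(A)] $d=1$ and $0<|\rho|\le1/2$;
\item[(B)] $d=1$, $0<|\rho|<1$ and $\sigma_W^2\ge10|\rho|\sigma_N^2$;
\item[(C)] $d=2$ and $0<|\beta|\le\beta_0$.
\end{enumerate}
Then a sequence of scans is asymptotically optimal if and only if it is locally hierarchical. Moreover,
\begin{equation}\label{eq:main}
\tilde U=\E_\omega\Var(X_0\,|\,Y_0,Y_{E_\omega}),
\end{equation}
where $\omega_0,\omega_1,\dots$ are independent fair bits.
\end{theorem}

Cases (A) and (C) place no condition on the SNR, and case (B) allows $|\rho|$ arbitrarily close to $1$. In each dimension, one scan serves the whole range, and only the filter depends on the parameters.

In a hierarchical order, $t-v\prec t$ holds exactly when $t+v\prec t$. Under (A), (B) or (C), the raster scan is therefore not optimal, which answers the question of \cite{PartII}. Neither is any scan that makes raster passes over the cosets of a fixed sublattice of finite index.

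\begin{example}[High SNR on the line]
Fix the clean process and let $\sigma_N^2\to0$. With probability $2^{-j-1}$, the points of $E_\omega$ nearest the origin are $\pm2^j$. By the Markov property, \eqref{eq:main} gives
\[
\sigma_N^2-\tilde U\sim\frac{\sigma_N^4}{\sigma_W^2}\,(1-\rho^2)\sum_{j\ge0}2^{-j-1}\frac{1+\rho^{2^{j+1}}}{1-\rho^{2^{j+1}}}.
\]
For the raster scan, this reduction of the noise is asymptotic to $\sigma_N^4/\sigma_W^2$. The ratio of the two tends to $4/3$ as $|\rho|\to1$.
\end{example}

\subsection{Reduction to a Single Split}\label{sec:split}
Say that a node $\omega\in\{0,1\}^k$ \emph{splits} if each of its maximizers almost surely places one of the two cosets of $\Lambda_{k+1}$ entirely before the other.

\begin{lemma}\label{lem:split}
If every node splits, the conclusions of Theorem \ref{thm:main} hold.
\end{lemma}
\begin{proof}
Take independent stationary orders for the nodes $\omega0$ and $\omega1$. Use the first on a uniformly chosen coset of $\Lambda_{k+1}$ in $\Lambda_k$, followed by the second on the other coset. This shows that $\gamma_\omega\ge\frac12(\gamma_{\omega0}+\gamma_{\omega1})$.

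For a maximizer at $\omega$, the event that $\Lambda_{k+1}$ comes first has probability $1/2$ and is invariant under $\Lambda_{k+1}$. Condition on this event or on its complement, and restrict to $\Lambda_{k+1}$. We obtain stationary orders for $\omega0$ and $\omega1$ whose values average to $\gamma_\omega$. Both must be maximizers. By induction and stationarity, every maximizer at the root is almost surely hierarchical.

In a hierarchical order, the first $k$ digits define a bijection from $\Z^d/\Lambda_k$ to $\{0,1\}^k$. So in every stationary hierarchical order the digits of the origin are independent fair bits. All these orders have the same value, and hence they are exactly the maximizers. A sequence of scans is locally hierarchical exactly when all its local limits are hierarchical. Proposition \ref{prop:stat}(a) completes the proof.
\end{proof}

\subsection{The One-Dimensional Case}\label{sec:line}
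Rescale $\Lambda_k$ to $\Z$. At every node, the conditional process has precision operator $(aI-T)/\delta$, where $2<a<b$ and $\delta=b-a$. Observing a site changes its diagonal entry from $a$ to $b$. At the root, $a=\rho+1/\rho$ and $\delta=\sigma_W^2/\rho$. Eliminating the odd sites by a Schur complement shows that the children of $(a,b)$ are
\begin{equation}\label{eq:children}
(a^2-2,\ ab-2)\qquad\text{and}\qquad(ab-2,\ b^2-2).
\end{equation}
Neither $a$ nor $\delta$ decreases. Under (A) or (B), every node therefore satisfies
\begin{equation}\label{eq:region}
a\ge5/2\qquad\text{or}\qquad\delta\ge10.
\end{equation}

Fix a node. Here and in Appendix \ref{app:line}, $0<\theta<\rho<1$ are defined by $a=\rho+1/\rho$ and $b=\theta+1/\theta$. The increasing maps
\[
Ax=\frac1{a-x},\qquad Bx=\frac1{b-x}
\]
preserve $[\theta,\rho]$, and satisfy $Bx\le x\le Ax$ there. Put $M_s=B$ if $s$ has been observed and $M_s=A$ otherwise. The \emph{side values} of $t$ are the continued fractions $p=M_{t-1}M_{t-2}\cdots$ and $q=M_{t+1}M_{t+2}\cdots$. They lie in $[\theta,\rho]$ and decrease as sites are observed. Eliminating both sides of $t$ shows that its gain is
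\[
u(p+q),\qquad\text{where}\quad u(r)=\frac{a-r}{b-r}.
\]
All gains lie between $u_-=u(2\rho)$ and $u_+=u(2\theta)$.

Consider an order on a finite interval. An interior site $t$ is \emph{monotone} if exactly one of its neighbors precedes it. By reflection, suppose that $t-1\prec t\prec t+1$. We modify the order in two ways.
\begin{itemize}
\item \emph{Deletion:} remove $t$ and close the gap.
\item \emph{Duplication:} replace $t$ by two adjacent sites, visited consecutively in its turn, the right one first.
\end{itemize}
Each operation reduces the number of monotone sites by exactly one. Let $G^{(j)}$ be the total gain with $j$ copies of $t$, for $j=0,1,2$.

\begin{lemma}\label{lem:surgery}
Under \eqref{eq:region}, there is $c_0=c_0(a,b)>0$ such that, for every order and every monotone site,
\[
\Theta:=G^{(0)}+G^{(2)}-2G^{(1)}\ge c_0.
\]
\end{lemma}
\begin{proof}
Up to the factor $1/\delta$, the precision matrix on the interval is tridiagonal with off-diagonal entries $-1$. Its diagonal entries are $a$ or $b$, with $\rho$ subtracted at both ends. The gain of a site is the determinant before its visit divided by the determinant after it.

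Suppose that the copies of $t$ have diagonal entry $c\in\{a,b\}$, and that the current side values of $t$ are $p,q$. The determinant with $j$ copies is the product of the determinants of the two sides and $D_j$, where
\[
D_0=1-pq,\qquad D_1=c-p-q,\qquad D_2=(c-p)(c-q)-1.
\]
Define $\epsilon_c(p,q)=\ln(D_1^2/D_0D_2)$. Since $D_0+D_2=cD_1$, we have $e^{-\epsilon_c}=\nu(c-\nu)$ with $\nu=D_0/D_1$. Also
\[
\frac{\partial\nu}{\partial p}=\frac{1-cq+q^2}{D_1^2},
\]
which is nonnegative for $c=a$ and nonpositive for $c=b$. The same holds with $p,q$ exchanged. Thus $\nu\le\rho$ for $c=a$ and $\nu\le\theta$ for $c=b$, so $\nu<c/2$. It follows that, as sites are observed, $\epsilon_a$ increases from $\epsilon_a(\rho,\rho)=0$, while $\epsilon_b$ decreases and stays at least $\epsilon_b(\theta,\theta)=0$.

Let $h_y^{(j)}$ be the gain of a site $y\ne t$. By $x-1\ge\ln x$, its contribution to $\Theta$ satisfies
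\begin{equation}\label{eq:other}
h_y^{(0)}+h_y^{(2)}-2h_y^{(1)}\ge h_y^{(1)}\ln\frac{h_y^{(0)}h_y^{(2)}}{(h_y^{(1)})^2}
=h_y^{(1)}\bigl(\epsilon_c^{\text{after }y}-\epsilon_c^{\text{before }y}\bigr).
\end{equation}
From now on, evaluate $p,q,\epsilon_a,\epsilon_b$ at the visit to $t$. Then $p\in[\theta,B\rho]$ and $q\in[A\theta,\rho]$. By \eqref{eq:other}, each site before $t$ contributes a nonnegative amount, and together they contribute at least $u_-\epsilon_a$. The sites after $t$ together contribute at least $-u_+\epsilon_b$.

The site $t$ and its copies contribute $\Pi=u_1+u_2-2u_0$, where
\[
u_0=u(p+q),\qquad u_1=u(Ap+q),\qquad u_2=u(p+Bq).
\]
The determinant formulas give $u_1u_2=u_0^2e^{\epsilon_b-\epsilon_a}$. Hence $\Pi\ge(\sqrt{u_2}-\sqrt{u_1})^2+u_0(\epsilon_b-\epsilon_a)$, and
\begin{equation}\label{eq:key}
\Theta\ge(\sqrt{u_2}-\sqrt{u_1})^2-(u_+-u_-)\max\{\epsilon_a,\epsilon_b\}.
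\end{equation}
Appendix \ref{app:line} shows that the right side has a positive lower bound if $a\ge5/2$. It treats the remaining case by evaluating the contribution of one earlier site exactly.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, cases (A) and (B))]
An order on an interval of length $n$ with total gain $G$ has \emph{deficiency} $n\gamma_\omega-G$. The deficiency is nonnegative: repeating the order on consecutive blocks, with a uniform offset, gives a stationary order of value at least $G/n$.

Deletion and duplication give lengths $n-1$ and $n+1$. By Lemma \ref{lem:surgery}, one of them reduces the deficiency by at least $c_0/2$. Repeating this, we see that an order has at most $2(n\gamma_\omega-G)/c_0$ monotone sites. The restrictions of a maximizer have expected deficiency $o(n)$. So a maximizer almost surely has no monotone site.

Consequently the sites of one parity precede both their neighbors, and have gain at most $u(2A\theta)$. The other sites have gain at least $u(2B\rho)$. Now $\delta=(\rho-\theta)(1-\rho\theta)/(\rho\theta)$, so \eqref{eq:region} implies $\delta>\rho-\theta$, that is, $A\theta>B\rho$. The first group thus has strictly smaller gains. By Proposition \ref{prop:stat}(c), it entirely precedes the second. Every node splits, and Lemma \ref{lem:split} applies.
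\end{proof}

The proof also gives a recursion for the optimum. Let $(a_\omega,b_\omega)$ be generated by \eqref{eq:children}. Every gain at $\omega$ is within $2/(b_\omega-2)$ of $a_\omega/b_\omega$, so
\[
\tilde U=\sigma_N^2\lim_{k\to\infty}2^{-k}\sum_{\omega\in\{0,1\}^k}\Bigl(1-\frac{a_\omega}{b_\omega}\Bigr).
\]

\subsection{The Two-Dimensional Case}\label{sec:plane}
Fix a node, identify $\Lambda_k$ with $\Z^2$ by dividing by $(1+i)^k$, and omit $E_\omega$ from the notation for $h_t$ and $w_{st}$. Write $\|\cdot\|$ for the maximum norm. Here and in Appendix \ref{app:plane}, constants implied by $O(\cdot)$ are absolute. For $\kappa\ge0$, let $J_\kappa(z)$ equal $1$ at the four nearest neighbors of $0$, $\kappa$ at the four diagonal neighbors, and $0$ elsewhere.

\begin{lemma}\label{lem:inter}
For all sufficiently small $\beta$ there is $\eta=O(\beta)$ with the following property. For every $\sigma^2$ and every node, there are $w\in(0,\eta]$ and $\kappa\in[0,1/3]$ such that
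\begin{equation}\label{eq:inter}
\Bigl|\frac{w_{st}(S)}w-J_\kappa(s-t)\Bigr|\le\eta\,2^{-\|s-t\|}
\end{equation}
for all $S$ and all distinct $s,t\notin S$.
\end{lemma}

The proof is in Appendix \ref{app:plane}. The diagonal interaction cannot be treated as an error term: for $k=1$, $\kappa$ tends to $1/4$ as $\beta\to0$.

\begin{lemma}\label{lem:peierls}
There is an absolute constant $\eta_0>0$ such that a node splits whenever \eqref{eq:inter} holds with $0<w\le\eta\le\eta_0$ and $0\le\kappa\le1/3$.
\end{lemma}
\begin{proof}
If $\kappa<\eta^{1/3}$, replace $\kappa$ by $0$ and $\eta$ by $3\eta^{1/3}$, which preserves \eqref{eq:inter}. Put $\kappa_*=\kappa$ if $\kappa>0$, and $\kappa_*=1$ otherwise. In both cases, the choice of $\eta_0$ makes $\eta/\kappa_*^2$ as small as we wish.

\emph{Step 1: the leading term.} Let $\sgn(s,t)$ be $1$ if $s\prec t$ and $-1$ otherwise. Put
\[
m_t=\sum_{s\ne t}J_\kappa(s-t)\sgn(s,t),\qquad
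\xi_t=\frac2w\ln\frac{h_t(P_t)}{h_t(\emptyset)}-4-4\kappa.
\]
Adding the sites of $P_t$ one at a time, \eqref{eq:inter} gives $\xi_t=m_t+O(\eta)$. By Proposition \ref{prop:stat}(b), maximizing the value is equivalent to maximizing $\E\phi(\xi_0)$, where
\[
\phi(\xi)=4w^{-2}\bigl(e^{w\xi/2}-1-w\xi/2\bigr).
\]
On the bounded range of $\xi_t$ we have $\phi(\xi)=\xi^2/2+O(\eta)$ and $\phi'=O(1)$. Thus
\[
\phi(\xi_t)=\tfrac12m_t^2+r_t(P_t),\qquad r_t=O(\eta).
\]
Adding or removing one site $s$ changes $r_t$ by $O(\eta2^{-\|s-t\|})$. For $\|s-t\|=1$ this follows from $r_t=O(\eta)$. For other $s$ it follows from \eqref{eq:inter}, since $m_t$ is unchanged.

\emph{Step 2: plaquettes.} For a corner $t$ of a unit square $Q$, let $s_1,s_2$ be the adjacent corners and $s_3$ the opposite one. Define
\[
m_t^Q=2\sgn(s_1,t)+2\sgn(s_2,t)+4\kappa\sgn(s_3,t).
\]
Then $m_t$ is the mean of the four numbers $m_t^Q$. For a stationary order and a fixed square $Q_0$,
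\begin{equation}\label{eq:plaq}
\tfrac12\E m_0^2=\tfrac18\E\sum_{t\in Q_0}(m_t^{Q_0})^2-\tfrac18\E\sum_{Q\ni0}(m_0^Q-m_0)^2.
\end{equation}
Call a square \emph{crossed} if its first two visited corners are opposite. Its four values, in visiting order, are then
\[
-4-4\kappa,\quad-4+4\kappa,\quad4-4\kappa,\quad4+4\kappa,
\]
and one eighth of their sum of squares is $H=8+8\kappa^2$. Otherwise the two middle values are $\mp4\kappa$, and one eighth of the sum of squares is $H-(4-8\kappa)\le H-4/3$.

Call $t$ \emph{regular} if its four squares are crossed and the four values $m_t^Q$ agree. Call $t$ \emph{good} if all nine sites within distance $1$ are regular. Let $\pi$ be the probability that $0$ is not good. Distinct values on crossed squares differ by at least $8\kappa_*$. So \eqref{eq:plaq} gives, for an absolute constant $c>0$,
\begin{equation}\label{eq:cost}
\tfrac12\E m_0^2\le H-c\kappa_*^2\pi.
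\end{equation}

A \emph{pattern} is the $2\Z^2$-periodic extension $g$ of the values on a crossed square. There are at most eight patterns, and each is determined by its values at any two adjacent sites. So, on the nine sites around a good site, $m$ agrees with a unique pattern. Adjacent good sites have the same pattern. Let $R_g$ be the set of good sites with pattern $g$. Every edge leaving $R_g$ ends at a site that is not good.

Say that an order \emph{follows} $g$ if $g(s)<g(t)$ implies $s\prec t$. On $R_g$ we have $\xi=g+O(\eta)$. By Proposition \ref{prop:stat}(c), the restriction of a maximizer to $R_g$ follows $g$.

\emph{Step 3: the remainder.} For an order on a finite set $R$, put $r(R)=\sum_{t\in R}r_t(P_t\cap R)$. Let $\partial R$ be the set of edges leaving $R$. Since $|R\setminus(R+z)|\le2\|z\|\,|\partial R|$,
\begin{equation}\label{eq:bdry}
\sum_{t\in R,\ s\notin R}2^{-\|s-t\|}=O(|\partial R|).
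\end{equation}
Define
\[
e=\max_g\ \limsup_{n\to\infty}\ n^{-2}\max\{r(V_n):\text{the order follows }g\}=O(\eta).
\]
An order that follows $g$ has $m=g$ away from the boundary. Taking a local limit, we get a stationary order with $\E\phi(\xi_0)=H+e$. We claim that every order on a finite set $R$ that follows a pattern $g$ satisfies
\begin{equation}\label{eq:patch}
r(R)\le e|R|+O(\eta|\partial R|).
\end{equation}

Take an order on $V_n$ that maximizes $r(V_n)$ among those following $g$, and let $r_t^*$ be its summands. For $v\in2\Z^2$ with $R+v\subset V_n$, rearrange the sites of $R+v$ among their own visiting times, so as to copy the given order on $R$. The new order still follows $g$, so its total is no larger. By Step 1 and \eqref{eq:bdry}, the sum outside $R+v$ changes by $O(\eta|\partial R|)$, and the sum inside becomes $r(R)+O(\eta|\partial R|)$. Therefore
\[
r(R)\le\sum_{t\in R+v}r_t^*+O(\eta|\partial R|).
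\]
Each coset of $2\Z^2$ contains $|R|/4+O(|\partial R|)$ sites of $R$, and $r_t^*=O(\eta)$. Averaging over $v$ and letting $n\to\infty$ proves \eqref{eq:patch}.

\emph{Step 4: conclusion.} For a maximizer, apply \eqref{eq:patch} and \eqref{eq:bdry} to the sets $R_g\cap V_n$. Their expected boundaries have size $O(\pi n^2+n)$, and each remaining site contributes $O(\eta)$. Hence $\E r_0\le e+O(\eta\pi)$. With \eqref{eq:cost},
\[
H+e\le\E\phi(\xi_0)\le H+e-\bigl(c\kappa_*^2-O(\eta)\bigr)\pi.
\]
So $\pi=0$. Almost surely, the whole lattice is a single $R_g$ and the order follows $g$. A pattern is negative on one parity and positive on the other, so the node splits.
\end{proof}

Lemmas \ref{lem:inter}, \ref{lem:peierls} and \ref{lem:split} prove case (C) of Theorem \ref{thm:main}.

\section{Scanning at Low SNR}\label{sec:low}
We now let $d=1$ and allow any $0<|\rho|<1$. Put $\lambda=\rho^2$ and $M=(1+\lambda)/(1-\lambda)$. For a stationary sequence $z=(z_t)$ with values in $[0,1]$, consider the weighted mean square discrepancy
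\[
\mathcal D(z)=\sum_{n\ge1}(1-\lambda)\lambda^{n-1}\,\E\int_0^1\bigl(\#\{1\le t\le n:z_t\le\tau\}-n\tau\bigr)^2d\tau.
\]
Minimizing it is a stationary version of Roth's problem on irregularities of distribution \cite{Roth}.

\begin{theorem}\label{thm:low}
Let $d=1$, and let $L_{\rm ras}$ be the limiting loss of the raster scan. For fixed $\rho$, as $s=\Var(X_0)/\sigma_N^2\to0$,
\[
\frac{L_{\rm ras}-\tilde U}{\sigma_N^2}=\frac{s^4}2\Bigl[\frac{M^2}{12}-(1+\lambda)\inf_z\mathcal D(z)\Bigr]+O(s^5).
\]
For $|\rho|=4/5$ and all sufficiently small $s$, hierarchical scans are not asymptotically optimal.
\end{theorem}
\begin{proof}
For a stationary order, put $F=\frac12+\sum_{y\prec0}\lambda^{|y|}$. Then $0\le F\le M$ and $\E F=M/2$. Expanding the conditional variance gives, uniformly over orders,
\[
-\ln h_0(P_0)=\ln(1+s)-s^2(F-\tfrac12)+O(s^3).
\]
The mean of the left side does not depend on the order, and for the raster order the left side is constant. Expanding the exponential about this mean,
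\begin{equation}\label{eq:low}
\E h_0(P_0)=1-L_{\rm ras}+\tfrac12s^4\Var F+O(s^5).
\end{equation}

Expanding the square in $\mathcal D$ gives
\[
(1+\lambda)\mathcal D(z)=M\sum_{y\in\Z}\lambda^{|y|}\,\E\bigl[\tfrac13+z_0^2-\max(z_0,z_y)\bigr].
\]
Suppose that $z$ and the order are jointly stationary. Bound each maximum below by the value at the later site. This gives $\sum_y\lambda^{|y|}\E\max(z_0,z_y)\ge2\E z_0F$, and so
\[
(1+\lambda)\mathcal D(z)\le\frac{M^2}{12}-\Var F+\E(Mz_0-F)^2.
\]
Equality holds if the sites are visited by increasing $z_t$. Given an order, choose $z_0=F/M$ and define $z_t$ by translation. Given $z$, order the sites by increasing $z_t$, breaking ties from left to right. These two choices show that $\sup\Var F=M^2/12-(1+\lambda)\inf\mathcal D$, which proves the formula.

Now let $\lambda=0.64$. A hierarchical order has independent fair digits, so
\[
\Var F=\sum_{j\ge0}\Bigl(\frac{\lambda^{2^j}}{1-\lambda^{2^{j+1}}}\Bigr)^2=1.4479\ldots
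\]
Instead, visit the residue classes modulo $7$ in the order $0,3,5,1,4,2,6$. Cover each class by two raster passes, one for each of its classes modulo $14$. Put $f_j=(\lambda^j+\lambda^{7-j})/(1-\lambda^7)$ and $f=f_1+f_2+f_3$. The contribution to $F$ from the other classes modulo $7$, less its mean, is uniform on $0$, $\pm f$, $\pm(f-f_3)$, $\pm(f-2f_2)$. The choice of pass is an independent fair bit. Thus
\[
\Var F=\tfrac27\bigl[f^2+(f-f_3)^2+(f-2f_2)^2\bigr]+\Bigl(\frac{\lambda^7}{1-\lambda^{14}}\Bigr)^2=1.4492\ldots
\]
By \eqref{eq:low}, this scan is strictly better for small $s$.
\end{proof}

The example parallels a known phenomenon in discrepancy theory, where permuted digits in larger bases improve on the binary van der Corput sequence \cite{CF}.

\section{Conclusion}\label{sec:conc}
Under each of the conditions (A)--(C), we found the least filtering loss and all scans that attain it asymptotically. Several questions remain. On the line, the largest $\rho_*$ such that bit reversal is optimal at every SNR for all $|\rho|<\rho_*$ lies between $1/2$ and $4/5$, and we do not know its value. By Theorem \ref{thm:low}, a solution for all parameters would also solve an extremal discrepancy problem exactly. In the plane, we have not computed $\beta_0$, and the proof gives only a small constant. Strongly coupled planar fields and the binary models of \cite{PartII} are not covered.

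\appendix
\section{Appendixes}
\subsection{Completion of the Proof of Lemma \ref{lem:surgery}}\label{app:line}
Put $\Delta=\rho-\theta$. For $M\in\{A,B\}$ we have $Mx-Mx'=(x-x')(Mx)(Mx')$. In particular, $Ax-x$ decreases on $[0,\rho]$, and
\begin{equation}\label{eq:steps}
Ax-x=(\rho-x)(1-\rho Ax),\qquad x-Bx=(x-\theta)(1-\theta Bx).
\end{equation}
Direct expansion gives $D_1^2-D_0D_2=(1-cp+p^2)(1-cq+q^2)$. So, with $Mx=1/(c-x)$,
\begin{equation}\label{eq:eps}
\epsilon_c\le e^{\epsilon_c}-1=\frac{(Mp-p)(Mq-q)}{(1-pq)(1-Mp\,Mq)}.
\end{equation}

\paragraph{The case $a\ge5/2$.}
Here $\rho\le1/2$. Put $z=1-\rho\theta\ge3/4$, so that $\delta=\Delta z/(\rho\theta)$. Put
\[
Z=(\rho-p)(q-\theta)\ge(\rho-B\rho)(A\theta-\theta)>0.
\]
From $q\ge A\theta$ and $p\le B\rho$ we get
\[
\frac{\rho-q}{q-\theta}\le\frac{\rho^2}z,\qquad\frac{p-\theta}{\rho-p}\le\frac{\theta^2}z.
\]
Insert \eqref{eq:steps} into \eqref{eq:eps}. Since $\rho Ap\ge pq$ and $\rho Aq\ge Ap\,Aq$,
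\[
\epsilon_a\le(\rho-p)(\rho-q)\le Z\rho^2/z.
\]
Since $\theta(1-\theta^2)\le\rho(1-\rho^2)$,
\[
\epsilon_b\le(p-\theta)(q-\theta)\frac{(1-\theta^2)^2}{(1-\rho^2)^2}\le Z\rho^2/z.
\]
Also $\theta\Delta/z\le1/12$, so
\[
u_+-u_-=\frac{2\delta\Delta}{z^2/\theta^2-\Delta^2}\le\frac{144}{143}\cdot\frac{2\Delta^2\theta}{\rho z}.
\]

The difference $\sqrt{u_2}-\sqrt{u_1}$ is the integral over $[p+Bq,\,Ap+q]$ of the increasing convex function $\frac\delta2(a-r)^{-1/2}(b-r)^{-3/2}$. The squared length of this interval is at least $4(Ap-p)(q-Bq)\ge\frac94Z$. Its midpoint is at least $r_0=\theta+A\theta$. From $\rho-A\theta\le\rho^2\Delta\le z\Delta/3$ we obtain
\[
\rho(a-r_0)\le z(1+\rho\Delta/3),\qquad\theta(b-r_0)\le z(1+\theta\Delta/3).
\]
As $(\rho+3\theta)\Delta\le4\rho^2/3\le1/3$, the inequality of the means gives
\[
(1+\rho\Delta/3)(1+\theta\Delta/3)^3\le(37/36)^4.
\]
By Jensen's inequality,
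\[
(\sqrt{u_2}-\sqrt{u_1})^2\ge\frac9{16}\Bigl(\frac{36}{37}\Bigr)^4\frac{Z\Delta^2\theta}{\rho z^2}.
\]
Substituting these bounds into \eqref{eq:key},
\[
\Theta\ge\frac{Z\Delta^2\theta}{\rho z^2}\Bigl[\frac9{16}\Bigl(\frac{36}{37}\Bigr)^4-\frac{72}{143}\Bigr].
\]
The first term in the bracket exceeds $0.5041$ and the second is below $0.5035$.

\paragraph{The case $2<a\le5/2$, $\delta\ge10$.}
Here $b>12$, $b/\delta\le5/4$ and $\theta\le p\le B\rho\le1/11$. Put
\[
x=A\theta\in[\tfrac25,\tfrac{11}{21}],\qquad\alpha=x-\theta\le\tfrac12,\qquad\tau=B\rho-\theta,\qquad r=p+q,
\]
and now let $Z=\alpha x$. Then $\alpha^2\le Z$. By \eqref{eq:steps}, $Z\ge\Delta x(1-x)\ge0.24\Delta$. Hence
\[
\tau=\Delta\,\theta\,B\rho\le\Delta/121\le0.035Z.
\]

We measure contributions to $\Theta$ in units of $\delta/b^2$. By \eqref{eq:eps} and $u_+\le a/b$, the sites after $t$ contribute at least $-L$, where
\[
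L=\frac54\cdot\frac{121}{120}\cdot\frac{aq\,\tau}{1-q/11}.
\]
Since $Ap-p\le\alpha$ and $Bq\le B\rho$,
\[
\Pi\ge\bigl[u(r+\alpha)+u(r-\alpha)-2u(r)\bigr]+\bigl[u(p+B\rho)-u(r-\alpha)\bigr].
\]
In our units, the two brackets equal $-K$ and $K'$, where
\begin{align*}
K&=\frac{2b^2\alpha^2}{(b-r)((b-r)^2-\alpha^2)}\le\frac{288Z}{(12-r)((12-r)^2-\frac14)},\\
K'&=\frac{b^2(q-x-\tau)}{(b-p-B\rho)(b-r+\alpha)}.
\end{align*}

\emph{Suppose that $t+2$ has not been observed when $t$ is visited.} This includes the case where it lies outside the interval. Then $q-x\ge Ax-x=Z\cdot Ax\ge\frac{10}{21}Z$, so $K'\ge0.441Z$. From $r\le12/11$ we get $K\le0.223Z$. From $q<1$ and $aq<2$ we get $L\le0.098Z$. The earlier sites contribute nonnegative amounts, so $\Theta\ge0.12Z\delta/b^2$.

\emph{Suppose that $t+2\prec t$.} Then $q\le A(1/11)$, so $q\le11/21$ and $aq\le22/21$. This gives $K\le0.196Z$ and $L\le0.049Z$. If $K'<0$, then $r-\alpha<p+B\rho\le2/11$. As $q\ge x$, it follows that $K'\ge-1.032\tau\ge-0.037Z$. Thus $K'-K-L\ge-0.282Z$.

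Let $y$ be the later of $t-1$ and $t+2$. When $y$ is visited, the other one has been observed and the sites between them have not. With $j$ copies of $t$, the side value of $y$ facing $t$ is therefore $x_{j+1}$, where $x_l=A^l\xi$ for some $\xi\in[\theta,B\rho]$. The other side value $\zeta$ does not depend on $j$. Put $R=\zeta+x_2<2$ and
\[
d_1=x_2-x_1=(x_1-\xi)x_1x_2,\qquad d_2=x_3-x_2=d_1x_2x_3.
\]
The contribution of $y$ is $u(R-d_1)+u(R+d_2)-2u(R)$, which in our units is
\begin{equation}\label{eq:parent}
\frac{b^2}{(b-R+d_1)(b-R-d_2)}\cdot(x_1-\xi)x_1\cdot\Bigl[x_2(1-x_2x_3)-\frac{2x_2d_2}{b-R}\Bigr].
\end{equation}
The first factor is at least $1$. The second is at least $(\alpha-\tau)x\ge0.98Z$.

For the third factor, note that $x_2\in[\frac{10}{21},\frac{21}{31}]$ and $x_3\le1/(2-x_2)$. Hence
\[
x_2(1-x_2x_3)\ge\frac{2x_2(1-x_2)}{2-x_2}\ge0.327,
\]
by concavity and evaluation at the endpoints. Also
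\[
d_2\le A^30-A^20=\frac1{a(a^2-1)(a^2-2)}\le\frac1{12},
\]
and $b-R\ge10$. The third factor is therefore at least $0.315$, and \eqref{eq:parent} is at least $0.308Z$. The other earlier sites contribute nonnegative amounts, so $\Theta\ge0.026Z\delta/b^2$. Since $Z$ depends only on $(a,b)$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:inter}}\label{app:plane}
Assume $\beta\le1/12$ and fix $\omega\in\{0,1\}^k$. Let $Z$ be the zero-mean Gaussian field on the original lattice with covariance $C_{E_\omega}$. Give the site $y$ the coordinate $z=y/(1+i)^k$, so that $\Lambda_k$ becomes $\Z^2$. For $z\in\Z^2$, put $c(z)=\E Z_0Z_z>0$, and let $c_1=c(1,0)$.

The set $E_\omega$ is invariant under translation by $\Lambda_k$ and under the symmetries of the square. So is the law of $Z$. By \eqref{eq:walk}, $c(0)\ge\sigma^2$ and $c_1\le6\beta\sigma^2$. We first show that
\begin{equation}\label{eq:decay}
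c(z)\le6(4\beta)^{\|z\|-1}c_1\quad(\|z\|\ge2),\qquad c(1,1)\le\bigl(\tfrac12+O(\beta)\bigr)c_1.
\end{equation}
For $k=0$, both bounds follow from $c_1\ge\beta\sigma^2$ and $c(z)\le\sigma^2(4\beta)^{\|z\|_1}/(1-4\beta)$.

Let $k\ge1$, and let $L_j$ be the set of original sites with $\operatorname{Re}z=j-\frac12$. It is a full row, column or diagonal of the original lattice, and so it separates the sites on its two sides. The precision operator of $Z$ couples only nearest neighbors. Hence the two sides are conditionally independent given $Z_{L_j}$.

The reflection $z\mapsto2j-1-\bar z$ preserves the law of $Z$ and fixes $L_j$ pointwise. In particular,
\[
\zeta_l:=\E[Z_{(0,l)}|Z_{L_1}]=\E[Z_{(1,l)}|Z_{L_1}],\qquad c(1,l)=\E\zeta_0\zeta_l.
\]
Thus $l\mapsto c(1,l)$ is positive definite, and $\Var\zeta_0=c_1$. For $j\ge2$, conditional independence shows that $c(j,l)$ is the covariance of $\zeta_0$ and $\E[Z_{(j,l)}|Z_{L_j}]$. Both variables have variance $c_1$.

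After rescaling each $Z_y$ by a positive constant, the covariance operator becomes $(I-T')^{-1}$. Here $T'$ is symmetric, couples only nearest neighbors, and has operator norm at most $4\beta$. The lines $L_1$ and $L_j$ are at graph distance at least $j-1$. For $f\in\ell^2(L_1)$ and $g\in\ell^2(L_j)$, it follows that
\[
|\langle f,(I-T')^{-1}g\rangle|\le\frac{(4\beta)^{j-1}}{1-4\beta}\|f\|_2\|g\|_2.
\]
Also $(I-T')^{-1}\ge I/(1+4\beta)$. So linear functionals of $Z_{L_1}$ and $Z_{L_j}$ have correlation at most $2(4\beta)^{j-1}$. With the symmetries of the square, this proves the first bound in \eqref{eq:decay}. Positive definiteness gives $\sum_l(-1)^lc(1,l)\ge0$, that is, $c_1-2c(1,1)+O(\beta c_1)\ge0$. This proves the second bound.

Now put
\[
w=\Bigl(\frac{c_1}{1+\sigma^2}\Bigr)^2=O(\beta^2),\qquad\kappa=\Bigl(\frac{c(1,1)}{c_1}\Bigr)^2.
\]
For small $\beta$ we have $\kappa\le1/3$. Let $S\subset\Lambda_k$ omit the distinct sites $s,t\in\Lambda_k$. Observing $S$ reduces only the weights of those walks in \eqref{eq:walk} that meet $S$. The walks from $s$ to $t$ through a site $y\in\Lambda_k$ contribute $c(s-y)c(y-t)/c(0)$ to $c(s-t)$. By the Cauchy--Schwarz inequality and \eqref{eq:decay},
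\[
0\le c(s-t)-C_{E_\omega\cup S}(s,t)\le\sigma^{-2}\sum_{z\ne0}c(z)^2=O(\beta c_1).
\]
By \eqref{eq:walk}, the gains of $s$ and $t$ both equal $(1+O(\beta))/(1+\sigma^2)$.

Substitute these estimates into \eqref{eq:w}. For $\|s-t\|=1$ we get $w_{st}(S)/w=J_\kappa(s-t)+O(\beta)$. For $\|s-t\|\ge2$ we use $0\le C_{E_\omega\cup S}(s,t)\le c(s-t)$ and get $w_{st}(S)/w=O\bigl((4\beta)^{2\|s-t\|-2}\bigr)$. This is \eqref{eq:inter} with $\eta=O(\beta)$, uniformly in the node and in $\sigma^2$. \qed

\end{document}
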